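\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{result}[theorem]{Result}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Beyond Facets: Approximating Smooth Positively Curved\\
Convex Bodies Using Mixture of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fixed dimension $d$, a polytope with $K$ facets approximates a positively
curved convex body with error of order $K^{-2/(d-1)}$ at best, however smooth
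the body is. We show that the PLUME mixture of experts, which is built from the
same $K$ affine functions, breaks this barrier. For a positively curved $C^s$
body with $s>2$ and any fixed gate parameter, there is a PLUME classifier with a
convex decision region and error $O(K^{-s/(d-1)})$. This is optimal up to a
logarithmic factor. The log-sum-exp classifier defined by the gate attains the
same rate with slopes fixed in advance, and it attains the optimal rate
$\exp(-\Theta(K^{1/(d-1)}))$ on positively curved analytic bodies. For noiseless
labels and a bounded, compactly supported input density, one convex quadratic
program learns the gate classifier at the minimax rate of the $C^s$ class.
\end{abstract}

\section{Introduction}

In many binary classification problems, the positive class fills one convex
region $C\subset\R^d$. A polyhedral classifier describes this region by $K$
linear inequalities, and it is attractive when $K$ is small. A curved boundary
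forces $K$ to be large. Every convex body can be approximated by $K$ halfspaces
with error $O(K^{-2/(d-1)})$ \cite{Dudley}, and this order is exact for every
$C^2$ body with positive curvature \cite{Schneider,Gruber}. Thus, polyhedral
classifiers gain nothing from further smoothness of the boundary.

Shah, Sastry and Manwani \cite{PLUME} introduced PLUME, a mixture of experts in
which the same $K$ affine functions serve as logistic experts and as the scores
of a softmax gate. They expect this model to fit smooth convex boundaries better
than a polyhedron does. However, their bounds concern only the estimation error,
and the expectation is left unproved. It is not obvious that the gain can be
more than a constant factor. The model has no output weights, and it reduces to
a polyhedron as the gate hardens.

Several related models have been studied. Hoburg et al.\ \cite{Hoburg} observe
in experiments that log-sum-exp functions fit convex data better than maxima of
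affine functions. Calafiore et al.\ \cite{CGP} prove that they approximate every
continuous convex function on a compact convex set, and Martinet
\cite{Martinet} proves a corresponding theorem for convex bodies. Both proofs
first build a polyhedral approximation and then let the temperature go to zero,
so they do not improve on the polyhedral rate. Mendes and Jiang \cite{MJ} obtain
rates that improve with smoothness, for mixtures with polynomial experts and a
separate gate. The closest analytic work is in K\"ahler geometry. There, toric
potentials are approximated by logarithms of exponential sums over a lattice
\cite{SZ}, and smooth metrics are approximated by algebraic ones to every
polynomial order \cite{Donaldson,LiuMa}. Those results concern potentials. They
do not give the number of terms needed for a closed convex surface of given
smoothness, and they do not cover a tied gate.

In this paper, we determine how much soft gating gains on smooth, positively
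curved convex bodies. The dimension $d\ge2$ is fixed, and constants depend on it
and on the curvature and smoothness bounds. Our contributions are as follows.
\begin{enumerate}
\item For every $s>2$ and every fixed gate parameter, PLUME with $K$ experts
approximates each positively curved $C^s$ body with error $O(K^{-s/(d-1)})$. For
analytic bodies the error is at most $\exp(-K^c)$ for some $c>0$. In both cases
the decision region, taken in all of $\R^d$, is a convex body
(Theorem~\ref{thm:plume}).
\item The log-sum-exp classifier given by the gate attains the same $C^s$ rate,
and the rate $\exp(-cK^{1/(d-1)})$ for analytic bodies. Its slopes depend only
on the smoothness class (Theorem~\ref{thm:gate}).
\item Neither model can improve the $C^s$ rate by more than a logarithmic
factor, or the exponent $1/(d-1)$ in the analytic rate. This holds with no
restriction on the parameters (Theorem~\ref{thm:lower}).
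\item From $N$ noiseless examples with a bounded, compactly supported density, a
convex quadratic program learns a gate classifier with expected error
$O(N^{-s/(s+d-1)})$ on the $C^s$ class. This is minimax optimal
(Theorem~\ref{thm:learn}).
\end{enumerate}
For example, an analytic oval in the plane needs order $\epsilon^{-1/2}$ edges
for accuracy $\epsilon$, but only $O(\log(1/\epsilon))$ gate terms.

Section~\ref{sec:bodies} defines the classes of bodies, and
Section~\ref{sec:model} defines the two classifiers. Sections~\ref{sec:gate}
and~\ref{sec:plume} prove the upper bounds, and Section~\ref{sec:lower} proves
the lower bounds. Section~\ref{sec:learn} gives the learning algorithm.
Section~\ref{sec:concl} lists what remains open.

\section{Smooth Convex Classification}\label{sec:bodies}

Let $m=d-1$ and let $\Sp$ be the unit sphere of $\R^d$. On $\CC^d$, the product
$z\cdot z'$ is bilinear and $|z|$ is the Hermitian norm. For $0<r\le1/4$, let
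$\Sp_r=\{z\in\CC^d:\operatorname{dist}(z,\Sp)<r\}$. We write
$\hat z=z/\sqrt{z\cdot z}$. The \emph{shell} is the set
$\{u\in\R^d:1/2\le|u|\le2\}$. The letters $A$ and $c$ denote large and small
positive constants that may change from line to line. Unless stated otherwise,
they depend only on $d$ and on the parameters $M,s,\alpha,\gamma$ introduced
below.

\subsection{Smooth Convex Bodies}

Let $C$ be a convex body with support function $h(u)=\max_{x\in C}u\cdot x$. For
$\nu\in\Sp$, the boundary point with outer normal $\nu$ is
$x_\nu=\nabla h(\nu)$. Let $H_\nu$ be the restriction of $\nabla^2h(\nu)$ to
$\nu^\perp$. Its eigenvalues are the principal radii of curvature. Fix $M\ge4$.

\begin{assumption}\label{as:curv}
The function $h$ is $C^2$ away from the origin, and for all $\nu\in\Sp$,
\[
M^{-1}\le h(\nu)\le M,\qquad M^{-1}I\preceq H_\nu\preceq MI.
\]
\end{assumption}

Among the bodies that satisfy Assumption~\ref{as:curv}, we use two classes.
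\begin{enumerate}
\item For real $s>2$, $C\in\cC^s_M$ if the H\"older norm $\|h\|_{C^s}$ on the
shell is at most $M$.
\item $C\in\cA_{M,r}$ if $h$ extends holomorphically to $\Sp_r$ with
$\|\nabla^2h\|\le M$ there. We write $\cA_M=\cA_{M,1/M}$.
\end{enumerate}
The map $\nabla h$ inverts the Gauss map. Hence every positively curved body
with $C^s$ or analytic boundary and with the origin in its interior lies in
$\cC^s_M$ or $\cA_M$, respectively, for some $M$. We call a set $Q$ an
\emph{$\epsilon$-approximation} of $C$ if
\[
(1-\epsilon)C\subseteq Q\subseteq(1+\epsilon)C .
\]
This bounds both the Hausdorff distance and the volume of $Q\triangle C$ by
$A\epsilon$.

\begin{lemma}
Let $u,\nu\in\Sp$. Under Assumption~\ref{as:curv},
\begin{equation}\label{eq:gap}
h(u)-u\cdot x_\nu\ge |u-\nu|^2/(2M).
\end{equation}
If moreover $C\in\cA_{M,r}$, $\xi\in\CC^d$ and $|\xi-\nu|\le\rho<r$, then
\begin{equation}\label{eq:cgap}
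|u\cdot(\nabla h(\xi)-x_\nu)|\le M\rho\,(|u-\nu|+\rho).
\end{equation}
\end{lemma}
\begin{proof}
The function $h(u)-|u|/M$ is convex and homogeneous of degree one. It lies above
its tangent $u\cdot(x_\nu-\nu/M)$ at $\nu$, which gives \eqref{eq:gap}. Let
$\xi_t=\nu+t(\xi-\nu)$. Euler's identity $\nabla^2h(\xi_t)\xi_t=0$ shows that
\[
u\cdot(\nabla h(\xi)-x_\nu)=\int_0^1(u-\xi_t)\cdot\nabla^2h(\xi_t)(\xi-\nu)\,dt,
\]
which gives \eqref{eq:cgap}.
\end{proof}

\subsection{Reduction to Analytic Bodies}

The factor $\log n$ in the next lemma will cancel a logarithm in the number of
experts.

\begin{lemma}\label{lem:smooth}
Let $s>2$ and $\alpha=\min(1,s-2)/2$. There are constants $M'$ and $c$ with the
following property. Let $n$ be a large power of two and $r=c(\log n)/n$. Then
every $C\in\cC^s_M$ has an $An^{-s}$-approximation $C'\in\cA_{M',r}$ whose
support function has $C^{2+\alpha}$ norm at most $M'$ on the shell.
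\end{lemma}
\begin{proof}
Multiply $h$ by a smooth cutoff that is supported in the shell and equals one
near $\Sp$. Let $\sum_{j\ge0}h_j$ be a real Littlewood--Paley decomposition of
the product. Then $h_j$ has exponential type $2^{j+1}$ and
$\|h_j\|_\infty\le A2^{-js}$. By Bernstein's inequality,
\[
|\nabla^ih_j(z)|\le A2^{j(i-s)}\exp(2^{j+1}|\im z|),\qquad 0\le i\le3 .
\]
Put $h'(z)=\sqrt{z\cdot z}\,\sum_{2^j\le n}h_j(\hat z)$. On the shell,
$|h'-h|\le An^{-s}$, $\|h'-h\|_{C^2}\le An^{2-s}$ and
$\|h'\|_{C^{2+\alpha}}\le A$. So $h'$ is the support function of an
$An^{-s}$-approximation of $C$ that satisfies Assumption~\ref{as:curv} with
$2M$. On $\Sp_r$ we have $|\im\hat z|\le Ar$. Since $t/\log(et)$ increases for
$t\ge1$, we also have $2^jr\le c(j+1)$ whenever $2^j\le n$. Therefore
$\|\nabla^2h'\|\le A\sum_j2^{j(2-s)}e^{Ac(j+1)}$ on $\Sp_r$. This series
converges when $c$ is small.
\end{proof}

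\section{Mixture of Experts Model for Convex Classifier}\label{sec:model}

Let $\Theta=(\mathbf w_k,b_k)_{k=1}^K$, $t_k(x)=-(\mathbf w_k\cdot x+b_k)$ and
$\gamma>0$. The PLUME posterior \cite{PLUME} for $y\in\{+1,-1\}$ is
\[
p_\Theta(y|x)=\sum_{k=1}^K\frac{e^{\gamma t_k(x)}}{F(x)}\,
\frac1{1+e^{yt_k(x)}},\qquad F(x)=\sum_{k=1}^Ke^{\gamma t_k(x)} .
\]
It defines two soft versions of the polyhedron $\{\max_kt_k\le0\}$. The
\emph{gate region} $\{F\le1\}$ replaces the maximum by $\gamma^{-1}\log F$. It
is always convex. The \emph{PLUME region} is $\{p_\Theta(+1|x)\ge1/2\}$. It
equals $\{G\le0\}$, where
\begin{equation}\label{eq:G}
G(x)=\sum_{k=1}^K\varphi(t_k(x)),\qquad \varphi(t)=e^{\gamma t}\tanh(t/2).
\end{equation}
For real $t$, for $t'\ge0$ and for $0\le i\le3$,
\begin{equation}\label{eq:phi1}
\varphi(t)\ge-\min(1,e^{\gamma t}),\qquad
\varphi(t+t')\ge e^{\gamma t'}\varphi(t),\qquad
|\varphi^{(i)}(t)|\le Ae^{\gamma t}.
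\end{equation}
For complex $t$ with $\re t\le-1$,
\begin{equation}\label{eq:phi2}
|\varphi(t)+e^{\gamma t}|\le4\,|e^{\gamma t}|^{1+1/\gamma}.
\end{equation}

Note that every term of \eqref{eq:G} has coefficient one, and that an expert
with very negative $t$ acts as a \emph{negative} exponential. Add
$\gamma^{-1}\log\delta$ to each $t_k$, and append a constant expert with
$\varphi(t_0)=\delta$. Then $G/\delta\to1-F$ locally uniformly as $\delta\to0$.
Thus, the direct simulation of a gate region by PLUME produces its complement.
In particular, PLUME regions need not be convex.

\section{Approximation Error Bounds for the Gate Classifier}\label{sec:gate}

We look for a sum of exponentials with nonnegative coefficients that is almost
constant on $\partial C$. The main issue is the sign of the coefficients. The
following lemma settles it locally. Its proof combines the classical inversion
of the Weierstrass transform \cite{HW} with a saddle point shift \cite{Daniels}.
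Let $\cN_\ell$ be the density of $N(0,I/\ell)$ on $\R^m$, and let
$\eta=1/(100m)$.

\begin{lemma}\label{lem:local}
Let $\ell$ be larger than a constant depending only on $m$. Let $g$ be
holomorphic on $\{z\in\CC^m:|z|<20\}$, real at real points, and bounded by
$\eta$ in modulus. Let $\Lambda=\ell^{-1}B\Z^m$, where $B$ is invertible and
$\|B\|\le1$, and let $|\Lambda|$ be its covolume. Then there is a polynomial $q$
such that, for real $v$ and $y$,
\begin{gather}
0<q(v)\le2e^{\ell g(v)}\qquad(|v|\le2),\label{eq:pos}\\
\Big||\Lambda|\sum_{v\in\Lambda,\,|v|\le2}q(v)\,\cN_\ell(y-v)-e^{\ell g(y)}\Big|
\le e^{-\ell/3}\qquad(|y|\le1).\label{eq:blur}
\end{gather}
\end{lemma}
\begin{proof}
Let $P$ be the Taylor polynomial of $e^{\ell g}$ of degree $\lfloor\ell\rfloor$.
The homogeneous part of $e^{\ell g}$ of degree $k$ is bounded by
$e^{\eta\ell}(|z|/20)^k$. Using $7/20<1/e$ and $\max(1,t)\le e^{t^2}$, we get
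\begin{equation}\label{eq:P}
|P(z)-e^{\ell g(z)}|\le2e^{-0.99\ell}\quad(|z|\le7),\qquad
|P(z)|\le e^{\ell/50+\ell|z|^2/400}\quad(z\in\CC^m).
\end{equation}
Let $Z,Z'$ be independent with density $\cN_\ell$, and define
$q(v)=\E P(v+iZ)$. This polynomial is real at real points. The law of $Z'+iZ$ is
invariant under multiplication by complex numbers of modulus one. Hence
\begin{equation}\label{eq:q}
\int q(v)\,\cN_\ell(y-v)\,dv=P(y),\qquad
|q(v)|\le Ae^{\ell/50+\ell|v|^2/200}\quad(v\in\CC^m),
\end{equation}
where the bound follows from \eqref{eq:P}.

We first prove \eqref{eq:pos}. Let $b$ minimize $g(v+b)+|b|^2/2$ over real
$|b|\le1$, and let $g_*\le g(v)$ be the minimum. Then $|b|^2\le4\eta<1$, so
$\nabla g(v+b)=-b$. Shifting the Gaussian integral by $-ib$ gives
\[
q(v)=e^{\ell|b|^2/2}\,\E\big[P(v+b+iZ)\,e^{i\ell b\cdot Z}\big].
\]
By \eqref{eq:P}, we change the expectation by at most $3e^{-0.99\ell}$ if we
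restrict it to $|Z|\le2$ and replace $P$ by $e^{\ell g}$. For $|Z|\le2$,
Cauchy's estimates give
\[
|g(v+b+iZ)-g(v+b)+ib\cdot Z|\le\eta\sum_{k\ge2}(|Z|/17)^k\le\eta|Z|^2 .
\]
It follows that, uniformly as $\ell\to\infty$,
\[
|e^{-\ell g_*}q(v)-1|\le\E\big[e^{\eta\ell|Z|^2}-1\big]+o(1)
=(1-2\eta)^{-m/2}-1+o(1)<1/2 .
\]

To prove \eqref{eq:blur}, apply Poisson summation to $v\mapsto q(v)\cN_\ell(y-v)$.
Shift the Fourier integral at a frequency $\xi\ne0$ by $-i\xi/|\xi|$. By
\eqref{eq:q}, the transform is at most $e^{\ell-2\pi|\xi|}$ in modulus. The dual
lattice is $\ell$-separated. So $|\Lambda|$ times the sum over all of $\Lambda$
is within $e^{-\ell}$ of $P(y)$. For $|v|>2$ we have $|y-v|\ge|v|/2$, and the
summand is at most $A\ell^{m/2}e^{\ell/50-0.12\ell|v|^2}$ in modulus. The cells
of $\Lambda$ have diameter at most $\sqrt m/\ell$, so these terms contribute at
most $e^{-0.4\ell}$. Now use \eqref{eq:P} once more.
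\end{proof}

Next we glue the local solutions. Put $k_w(x)=e^{w\cdot x-h(w)}$. The maximum of
$k_w$ on $\partial C$ is one. The general target $R$ below is needed in
Section~\ref{sec:plume}.

\begin{lemma}\label{lem:global}
Let $0<r\le1/4$, $L\ge\log(1/r)$ and $\lambda=A_0L/r^2$, where $A_0=A_0(d,M)$ is
large. There is a finite set $W\subset\{w\in\R^d:\lambda\le|w|\le2\lambda\}$,
depending only on $d,M,r,L$, with the following properties.
\begin{enumerate}
\item[(a)] Each ball of radius $r$ contains $\hat w$ for at most $AL^m$ elements
$w\in W$. In particular, $|W|\le A(L/r)^m$.
\item[(b)] Let $C\in\cA_{M,r}$. Let $R$ be holomorphic on $\Sp_r$ with
$|R|\le M$, and suppose that $R(u)=R(\hat u)\ge1/M$ at real $u$. Then there are
$\mu_w\ge0$ such that
\[
\Big|\sum_{w\in W}\mu_wk_w(x_\nu)-R(\nu)\Big|\le e^{-L}\qquad(\nu\in\Sp).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\delta$ be a small constant, $\rho=\delta r$ and
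$\ell=\lambda\rho^2=A_0\delta^2L$. We choose $\delta$ first and $A_0$
afterwards, so $\ell$ is as large as we wish. Let $\mathcal T$ be a maximal
$\delta\rho$-separated subset of $\Sp$. For each $\theta\in\mathcal T$, identify
$\theta^\perp$ isometrically with $\R^m$. Define
\[
W=\Big\{\lambda\Big(\theta+\frac{\rho z}{\ell\sqrt M}\Big):
\theta\in\mathcal T,\ z\in\Z^m,\ |z|\le2M\ell\Big\}.
\]
The bounds on $|w|$ and property (a) are immediate. In the first three steps
below, the constants do not depend on $\delta$.

\medskip\noindent\textbf{Local coordinates:}
Fix $\theta\in\mathcal T$ and write $H=H_\theta$. For $v\in\CC^m$ with
$|v|\le30$, put
\[
u(v)=\theta+\rho H^{-1/2}v,\qquad
\tilde h(v)=\rho^{-2}\big(h(u(v))-u(v)\cdot x_\theta\big).
\]
Then $\tilde h(0)=0$ and $\nabla\tilde h(0)=0$. Cauchy's estimates give
$\nabla^2\tilde h=I+O(\delta)$. By the contraction principle, $\nabla\tilde h$
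has a holomorphic inverse $V(y)=y+O(\delta)$ on $|y|<20$, which is real at real
points. Put
\[
f(y)=y\cdot V(y)-\tilde h(V(y))=y\cdot y/2+O(\delta),\qquad
\nu(y)=\hat u(V(y)).
\]
By Euler's identity, $v\mapsto u(v)\cdot x_{\nu(y)}$ is the tangent of
$h\circ u$ at $V(y)$. Therefore, for real $v$ and $y$,
\begin{equation}\label{eq:kernel}
k_{\lambda u(v)}(x_{\nu(y)})=\exp\big(\ell\,[v\cdot y-f(y)-\tilde h(v)]\big).
\end{equation}

\noindent\textbf{One bump:}
Let $\beta=\eta/(400M)$. For $\omega\in\Sp$ with $|\omega-\theta|\le\delta\rho$,
define $\chi_\omega(\nu)=e^{\beta\lambda(\omega\cdot\nu-1)}$ and
\[
g(y)=\ell^{-1}\log R(u(V(y)))+\beta\rho^{-2}(\omega\cdot\nu(y)-1)
+f(y)-y\cdot y/2 .
\]
Here $R(u(V(y)))=R(\theta)+O(\delta)$, so the logarithm is holomorphic and
bounded. Also $\omega\cdot\nu-1=-(\nu-\omega)\cdot(\nu-\omega)/2$ and
$\nu(y)-\omega=\rho(H^{-1/2}y+O(\delta))$. Thus,
\begin{equation}\label{eq:g}
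g(y)=-\tfrac\beta2\,y\cdot H^{-1}y+O(\delta+1/\ell),
\end{equation}
and $|g|\le\eta$ on $|y|<20$. Apply Lemma~\ref{lem:local} with $B=(H/M)^{1/2}$.
If $v\in\Lambda$ and $|v|\le2$, then $\lambda u(v)\in W$. Define
\[
F_\omega=\sum_{v\in\Lambda,\,|v|\le2}\mu_vk_{\lambda u(v)},\qquad
\mu_v=|\Lambda|\,(\ell/2\pi)^{m/2}\,q(v)\,e^{\ell(\tilde h(v)-|v|^2/2)}>0 .
\]
Multiply \eqref{eq:blur} by $e^{\ell(|y|^2/2-f(y))}$ and use \eqref{eq:kernel}.
For $\nu=\nu(y)$ with $y$ real and $|y|\le1$, we obtain
\[
|F_\omega(x_\nu)-R(\nu)\chi_\omega(\nu)|\le e^{(A\delta-1/3)\ell}.
\]

\noindent\textbf{Away from the bump:}
Suppose that $\nu\in\Sp$ is not of this form. Then $\nu\ne\hat u(v)$ for all
real $|v|\le3/4$. So $\nu$ has distance at least $c\rho$ from $\omega$ and from
every $\hat u(v)$ with $|v|\le1/2$. Hence $\chi_\omega(\nu)\le e^{-c\ell}$, and
\eqref{eq:gap} gives $k_{\lambda u(v)}(x_\nu)\le e^{-c\ell}$ for $|v|\le1/2$.
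For the other $v$ we use $k_{\lambda u(v)}(x_\nu)\le1$. By \eqref{eq:pos} and
\eqref{eq:g},
\[
\mu_v\le A|\Lambda|\,\ell^{m/2}\exp\big(\ell\,[A\delta-\beta|v|^2/(2M)]\big).
\]
Summing over both ranges of $v$ gives
$F_\omega(x_\nu)\le A\ell^{m/2}e^{(A\delta-c)\ell}$. We now fix $\delta$ small.
Then
\begin{equation}\label{eq:bump}
|F_\omega(x_\nu)-R(\nu)\chi_\omega(\nu)|\le Ae^{-c\ell}
\qquad\text{for all }\nu\in\Sp .
\end{equation}

\noindent\textbf{Adding the bumps:}
Assign each $\omega\in\Sp$ to a nearest $\theta\in\mathcal T$. For fixed
$\theta$, the explicit coefficients above are continuous in $\omega$. By
symmetry, $\int_\Sp\chi_\omega(\nu)\,d\omega$ does not depend on $\nu$, and it
is at least $c\lambda^{-m/2}$. Integrate \eqref{eq:bump} in $\omega$ and divide
by this number. We get a nonnegative combination of the $k_w$, $w\in W$, that is
within $A\lambda^{m/2}e^{-c\ell}$ of $R$. Since $\lambda\le A_0Le^{2L}$,
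$\ell=A_0\delta^2L$ and $L>1$, this error is at most $e^{-L}$ for large $A_0$.
\end{proof}

\begin{theorem}\label{thm:gate}
Consider the class $\cC^s_M$ with $s>2$ and $\epsilon_K=AK^{-s/m}$, or the class
$\cA_M$ with $\epsilon_K=\exp(-cK^{1/m})$. For every $K\ge A$ there is a set
$W_K\subset\R^d$ of at most $K$ slopes, depending only on the class and on $K$,
such that every body in the class has an $\epsilon_K$-approximation
\[
\Big\{x:\sum_{w\in W_K}\mu_we^{w\cdot x}\le1\Big\},\qquad
\mu_w\ge0,\quad\sum_w\mu_w\le1/2 .
\]
\end{theorem}
\begin{proof}
Let $C\in\cA_{M,r}$, and let $F$ be the sum given by Lemma~\ref{lem:global} for
$R=1$ and large $L$. Each term of $F$ is at most $2k_w$, so
$F(0)\le2|W|e^{-\lambda/M}\le A\lambda^me^{-\lambda/M}\le1/2$. Put
$\delta=e^{-L}<1/4$. For $x\in\partial C$, convexity gives
$F((1-2\delta)x)\le1$. For $t\ge1+4\delta$ it gives
\[
F(tx)\ge F(x)+(t-1)(F(x)-1/2)\ge1+\delta-4\delta^2>1 .
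\]
So $\{F\le1\}$ is a $4e^{-L}$-approximation with at most $A(L/r)^m$ terms.

For $\cA_M$, take $r=1/M$ and $L=cK^{1/m}$. For $\cC^s_M$, first apply
Lemma~\ref{lem:smooth}, and then take $L=s\log n$. The error is $An^{-s}$, and
the number of terms is at most $An^m$. Choose the largest power of two $n$ for
which this bound is at most $K$.
\end{proof}

\section{Approximation Error Bounds for PLUME}\label{sec:plume}

The PLUME classifier is built in two stages. Base experts, placed near
supporting hyperplanes of $C$, make $G$ negative inside $C$, positive outside,
and slightly positive on $\partial C$. Correction experts then remove the
boundary residual by acting as negative exponentials.

Until Theorem~\ref{thm:plume}, we assume that $C\in\cA_{M,r}$, that
$\|h\|_{C^{2+\alpha}}\le M$ on the shell for some $0<\alpha\le1/2$, and that $r$
is below a small constant. We use the normal coordinates
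$x(\nu,\tau)=x_\nu+r^2\tau\nu$ for $\tau>-1/(Mr^2)$, and write $G(\nu,\tau)$ for
$G(x(\nu,\tau))$. Since the experts carry no weights, we need a quadrature rule
with equal weights.

\begin{result}[Bondarenko, Radchenko and Viazovska \cite{BRV}]\label{res:design}
There is a constant $A_m$ such that, for all integers $n\ge1$ and
$K_0\ge A_mn^m$, some collection $U$ of $K_0$ points of $\Sp$ is an $n$-design.
That is, every polynomial of degree at most $n$ has the same average over $U$ as
over $\Sp$.
\end{result}

Define
\[
\Phi(b)=\int_{\R^m}\varphi(b-|z|^2/2)\,dz,\qquad R_0(\nu)=(\det H_\nu)^{-1/2}.
\]
The function $e^{-\gamma b}\Phi(b)$ has positive derivative, is negative at $0$,
and is positive for large $b$. So $\Phi$ has a unique zero $b_0>0$, and
$\Phi'(b_0)>0$. Given $U$ with $K_0$ points, put
\[
b=b_0+r^{\alpha/2},\qquad t_u(x)=b+r^{-2}(u\cdot x-h(u)),\qquad
G_0=\sum_{u\in U}\varphi(t_u).
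\]
Let $D=K_0r^m/\operatorname{area}(\Sp)$ and $a_0=D\Phi(b)$. Then
$cDr^{\alpha/2}\le a_0\le ADr^{\alpha/2}$.

\begin{lemma}\label{lem:base}
There are constants $A_1$ and $\tau_0\in(0,1)$ such that, whenever
$D\ge A_1\log^m(1/r)$, we can choose $U$ with the following properties.
\begin{enumerate}
\item[(a)] $|G_0(\nu,0)-a_0R_0(\nu)|\le ADr^\alpha$.
\item[(b)] $\partial_\tau G_0(\nu,\tau)\ge cD$ for $|\tau|\le\tau_0$.
\item[(c)] $G_0<0$ at all points of $C$ at distance at least $\tau_0r^2$ from
$\partial C$.
\item[(d)] $G_0(\nu,\tau)\ge cD\min(\tau,1)\,e^{\gamma\tau/2}$ for $\tau\ge0$.
\item[(e)] Each $\varphi\circ t_u\circ\nabla h$ is holomorphic and bounded by
$A$ on $\Sp_{cr}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T\ge b_0+1$ be a constant, and let $\psi(t)$ be one of $\varphi(t)$,
$\varphi'(t)$ and $e^{\gamma t/4}$. We claim that, for $|\tau|\le T$,
\begin{equation}\label{eq:laplace}
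\sum_{u\in U}\psi(t_u(\nu,\tau))
=D\Big(R_0(\nu)\int_{\R^m}\psi(b+\tau-|z|^2/2)\,dz+O_T(r^\alpha)\Big).
\end{equation}
The same formula holds, with the same proof, if each summand is multiplied by
$u\cdot\nu$. In the proof of the claim, constants may depend on $T$.

Let $u\in\Sp$ and $\sigma=|u-\nu|/r$. By \eqref{eq:gap},
$t_u(\nu,\tau)\le b+T-\sigma^2/(2M)$. Replace $u$ by a complex $\xi$ with
$|\xi-u|<c'r$. Since $|x(\nu,\tau)-x_u|\le Ar(\sigma+1)$, this changes $t_u$ by
at most $Ac'(\sigma+1)$. For small $c'$, the new value therefore lies in
\[
\Omega=\{\re t\le-1\}\cup\{\re t\le b+T+1,\ |\im t|\le1\}.
\]
The function $\psi$ is holomorphic near $\Omega$ and bounded on it. So
$f(u)=\psi(t_u(\nu,\tau))$ extends to a bounded holomorphic function on
$\Sp_{c'r}$. The same argument, with \eqref{eq:cgap} controlling the change of
$t_u$, proves (e).

Cauchy's estimates give $\|\Delta_\Sp^jf\|_\infty\le A(Aj/r)^{2j}$ for the
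spherical Laplacian. Taking $j=\lfloor ckr\rfloor$ shows that the component of
$f$ in the spherical harmonics of degree $k$ has $L^2$ norm at most
$Ae^{-ckr}$. Its uniform norm is then at most $Ak^{m/2}e^{-ckr}$. Thus, $f$ is
within $r^{m+1}$ of a polynomial of degree $n=\lceil A\log(1/r)/r\rceil$ on
$\Sp$. For large $A_1$, Result~\ref{res:design} lets us take $U$ to be an
$n$-design. Then $\sum_Uf=Dr^{-m}\int_\Sp f+O(Dr)$.

In the integral, substitute $u=(\nu+rz)/|\nu+rz|$ with $z\perp\nu$ and
$|z|\le1/r$. The rest of the sphere contributes $O(e^{-c/r^2})$. The area
element is $r^m(1+O(r^2|z|^2))\,dz$, and the H\"older bound on $\nabla^2h$ gives
\[
t_u(\nu,\tau)=b+\tau-z\cdot H_\nu z/2+O\big(r^\alpha(1+|z|)^4\big).
\]
Both $t_u$ and this main term are at most $A-c|z|^2$, and $\psi$ and $\psi'$
decay exponentially at $-\infty$. Integrating proves \eqref{eq:laplace}.

Parts (a) and (b) follow from \eqref{eq:laplace} and $\Phi'(b_0)>0$. For (c),
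consider a point of $C$ at distance $r^2|\tau|$ from the boundary, with
$\tau\le-\tau_0$. If $\tau\ge-b$, use \eqref{eq:laplace} and
$\Phi(b+\tau)\le-c$. If $\tau<-b$, then every $t_u$ is at most $b+\tau<0$ at
that point.

For $\tau\le T$, part (d) follows from (a), (b) and \eqref{eq:laplace}. For
larger $\tau$, we separate the positive and negative terms. At $\tau=1$ the
positive terms sum to at least $cD$, and they have $u\cdot\nu\ge1/2$ by
\eqref{eq:gap}. By \eqref{eq:phi1}, they sum to at least $cDe^{\gamma\tau/2}$ at
every $\tau\ge1$. The negative terms have total modulus at most
\[
\sum_ue^{\gamma t_u(\nu,\tau)/4}\le e^{\gamma\tau/4}\sum_ue^{\gamma t_u(\nu,0)/4}
\le ADe^{\gamma\tau/4}.
\]
For small $r$, the constants in these two bounds do not depend on $T$. A large
choice of $T$ completes the proof.
\end{proof}

Fix $\kappa>0$ with $(1+\kappa)^2<\min(2,1+1/\gamma)$, and put
$a_{j+1}=a_j^{1+\kappa}$. We now reduce the residual from $a_0$ to $a_J$ in $J$
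rounds. As in Kolmogorov's form of Newton's method, each round gives up part of
the complex domain. All constants are independent of $J$ and $D$.

\begin{lemma}\label{lem:correct}
There are constants $A_2$ and $A_3$ with the following property. If $J\ge1$ and
\[
A_2^J\log^m(1/r)\le D\le r^{-\alpha/4},
\]
then some PLUME region with at most $2K_0$ experts is an $a_J$-approximation of
$C$. If also $a_J\le r^{A_3}$, this region is a convex body.
\end{lemma}
\begin{proof}
Put $L_j=\log(1/a_j)$ and $r_j=c_1^{j+1}r$, where $c_1$ is a small constant
chosen below. The bounds on $a_0$ give
\begin{equation}\label{eq:Lj}
\tfrac\alpha5(1+\kappa)^j\log(1/r)\le L_j\le(1+\kappa)^j\log(1/r).
\end{equation}
The formula
$R_0(\xi)=\det\big(\sqrt{\xi\cdot\xi}\,\nabla^2h(\xi)+\hat\xi\hat\xi^T\big)^{-1/2}$
extends $R_0$ to a bounded holomorphic function on $\Sp_{cr}$. Let $R_j=1$ for
$j\ge1$.

\medskip\noindent\textbf{Correction rounds:}
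We construct sums $G_j$ of the form \eqref{eq:G}, with at most $2K_0$ terms,
such that
\begin{equation}\label{eq:ind}
|G_j(x_\nu)-a_jR_j(\nu)|\le a_j^{1+\kappa}\qquad(\nu\in\Sp).
\end{equation}
We also require each term, composed with $\nabla h$, to be holomorphic and
bounded by $A$ on $\Sp_{r_j}$. For $j=0$ this is Lemma~\ref{lem:base}, because
$Dr^\alpha\le Aa_0^2$.

Suppose that $G_j$ is given and $j<J$. The function
$\Psi=G_j\circ\nabla h-a_jR_j$ is bounded by $r^{-d}\le a_j^{-A}$ on
$\Sp_{r_j}$, and by $a_j^{1+\kappa}$ at the real points of this set. Let
$x+iy\in\Sp_{\vartheta r_j}$ with $y\ne0$ and $\vartheta\le1/4$. Consider
$\zeta\mapsto\Psi(x+\zeta y/|y|)$ on the upper half disc of radius $r_j/2$. The
arc has harmonic measure at most $3\vartheta$ at $i|y|$. By the two constants
theorem, a small constant $\vartheta$ gives $|\Psi|\le a_j^{1+\kappa/2}$ on
$\Sp_{\vartheta r_j}$.

We can therefore apply Lemma~\ref{lem:global} at scale $\vartheta r_j$, with a
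larger constant in place of $M$, to
\[
R=(G_j\circ\nabla h-a_{j+1})/a_j=R_j+O(a_j^{\kappa/2}),\qquad L=10L_j/\alpha .
\]
By \eqref{eq:Lj}, the condition $L\ge\log(1/(\vartheta r_j))$ holds for all $j$
once $r$ is small in terms of $c_1$. The resulting slopes have length between
$\lambda_j$ and $2\lambda_j$, where $r^{-2}\le\lambda_j\le AL_j/r_j^2$ and $A$
does not depend on $c_1$. For each $\mu_w>0$, define an affine function $t_w$ by
$e^{\gamma t_w}=a_j\mu_wk_w$. Put
\[
F_j=\sum_we^{\gamma t_w},\qquad G_{j+1}=G_j+\sum_w\varphi(t_w).
\]
On $\partial C$ we have $|F_j-G_j+a_{j+1}|\le a_j^3$ and $F_j\le Aa_j$. In
particular, $\mu_w\le A$. By \eqref{eq:phi2},
\[
|G_{j+1}-a_{j+1}|\le a_j^3+4(Aa_j)^{1+1/\gamma}\le a_{j+1}^{1+\kappa}
\quad\text{on }\partial C .
\]
For $\xi\in\Sp_{r_{j+1}}$, \eqref{eq:gap} and \eqref{eq:cgap} give
$\re(\hat w\cdot\nabla h(\xi))-h(\hat w)\le Ar_{j+1}^2$. We choose $c_1$ so
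small that
\begin{equation}\label{eq:small}
|e^{\gamma t_w(\nabla h(\xi))}|\le Aa_je^{A\lambda_jr_{j+1}^2}
\le Aa_je^{Ac_1^2L_j}\le a_j^{1/2}.
\end{equation}
Then $\re t_w\le-1$ at these points, so the new terms are holomorphic and
bounded as required.

By Lemma~\ref{lem:global}(a) and \eqref{eq:Lj}, there is a number
$E\le A^J\log^m(1/r)$ with two properties. First, each ball of radius $r$
contains $\hat w$ for at most $E$ correction experts from all rounds together.
Second, $\sum_{j<J}r^2\lambda_j\le E$. For large $A_2$, the number of correction
experts is at most $AEr^{-m}\le K_0$. This closes the induction. Put $G=G_J$.
Then $0<G\le2a_J$ on $\partial C$.

\medskip\noindent\textbf{The sign of $G$:}
By convexity, $F_j\le Aa_j<1$ on $C$, so all correction terms are negative
there. Hence Lemma~\ref{lem:base}(c) also holds for $G$.

Let $\tau_1=\tau_0(r_J/r)^2\ge A^{-J}$. For $-\tau_0\le\tau\le\tau_1$, we have
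$F_j(\nu,\tau)\le Aa_je^{2\lambda_jr_{j+1}^2}\le1$, as in \eqref{eq:small}. By
\eqref{eq:phi1}, the corrections change $\partial_\tau G_0$ by at most $AE$. For
large $A_2$, Lemma~\ref{lem:base}(b) gives
\begin{equation}\label{eq:mono}
\partial_\tau G\ge1\qquad(-\tau_0\le\tau\le\tau_1).
\end{equation}

Now let $\tau\ge\tau_1$. At most $AE(1+\tau)^{m/2}$ correction experts satisfy
$|\hat w-\nu|^2\le4Mr^2(1+\tau)$, and each of them contributes at least $-1$.
For the others, \eqref{eq:gap} gives
\[
e^{\gamma t_w}\le k_w(x(\nu,\tau))\le\exp\big(-|\hat w-\nu|^2/(4Mr^2)\big),
\]
and these numbers sum to at most $AE$. By Lemma~\ref{lem:base}(d),
\[
G(\nu,\tau)\ge cD\tau_1e^{\gamma\tau/2}-AE(1+\tau)^{m/2}>0
\]
when $A_2$ is large.

Thus, for each $\nu$, the function $G(\nu,\cdot)$ has exactly one zero
$\tau(\nu)$ in $[-\tau_0,\infty)$, and $-2a_J\le\tau(\nu)<0$. The region
$\{G\le0\}$ is $C$ with the layer $\{x(\nu,\tau):\tau(\nu)<\tau\le0\}$ removed.
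It is an $a_J$-approximation of $C$.

\medskip\noindent\textbf{Convexity:}
On $C$, every expert has $t\le b$. There are at most $r^{-d}$ experts, and their
slopes have length at most $r^{-3}$. By \eqref{eq:phi1} and Cauchy's estimates
for $h$, all derivatives of $G(\nu,\tau)$ of order at most three are bounded by
$r^{-A}$ for $-\tau_0\le\tau\le0$. Since $|G(\cdot,0)|\le2a_J$, the
Landau--Kolmogorov inequality along great circles bounds the first two
$\nu$-derivatives at $\tau=0$ by $r^{-A}a_J^{1/3}$. The mean value theorem gives
a bound of the same form at $\tau=\tau(\nu)$. Differentiate
$G(\nu,\tau(\nu))=0$ twice and use \eqref{eq:mono}. This gives
$\|\tau(\cdot)\|_{C^2}\le r^{-A}a_J^{1/3}$, which is at most one for large
$A_3$.

The boundary of the region is parametrized by
$\nu\mapsto x_\nu+r^2\tau(\nu)\nu$. This embedding is within $O(r^2)$ of
$\nu\mapsto x_\nu$ in $C^2$. The latter map has differential $H_\nu$ and second
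derivatives $O(1/r)$. So the second fundamental form of the new boundary is
$H_\nu+O(r)$, which is positive definite. By Hadamard's theorem, a compact
connected embedded hypersurface with this property bounds a convex body.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:plume}
Fix $d\ge2$, $\gamma>0$, $M\ge4$ and $s>2$, and let $K\ge A$. For each of the
following bodies $C$, there is a PLUME model with at most $K$ experts whose
region $\{x\in\R^d:p_\Theta(+1|x)\ge1/2\}$ is a convex body and an
$\epsilon$-approximation of $C$.
\begin{enumerate}
\item[(a)] $C\in\cC^s_M$, with $\epsilon=AK^{-s/(d-1)}$.
\item[(b)] $C\in\cA_M$, with $\epsilon=\exp(-K^c)$, where $c=c(d,M,\gamma)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Replace $C$ by the body of Lemma~\ref{lem:smooth}, with $r=c(\log n)/n$. In
Lemma~\ref{lem:correct} we have $a_0\le r^{\alpha/5}$. So a constant number $J$
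of rounds gives $a_J\le r^{\max(A_3,2s)}\le n^{-s}$. Take the least admissible
$K_0$. Then $2K_0\le A(\log(1/r)/r)^m\le An^m$, and the total error is
$An^{-s}$. Choose the largest power of two $n$ with $An^m\le K$.

(b) After enlarging $M$, the body satisfies the standing assumptions of this
section with $\alpha=1/2$ and every small $r$. Take $r=K^{-1/d}$, the largest
$K_0$ with $D\le r^{-\alpha/4}$, and $J=\lfloor c\log(1/r)\rfloor$ with $c$
small. Lemma~\ref{lem:correct} applies, and $2K_0\le r^{-d}=K$. By
\eqref{eq:Lj}, $a_J\le\exp(-(1+\kappa)^J)\le\exp(-K^c)\le r^{A_3}$.
\end{proof}

Thus, accuracy $\epsilon$ on $\cC^s_M$ costs $O(\epsilon^{-(d-1)/s})$ experts,
compared with order $\epsilon^{-(d-1)/2}$ facets.

\section{Lower Bounds on the Number of Experts}\label{sec:lower}

On a grid, an exponential of an affine function is a monomial in suitable
parameters. This device was used for sigmoidal networks in \cite{BW,MM}. It lets
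us count regions without bounding the weights.

\begin{result}[Warren \cite{Warren}; see \cite{GJ}]\label{res:warren}
Let $n'\ge p$. Any $n'$ real polynomials of degree at most $k$ in $p$ variables
have at most $(8ekn'/p)^p$ sign vectors in $\{-1,0,1\}^{n'}$.
\end{result}

\begin{lemma}\label{lem:count}
Let $\mathcal F$ be a family of bodies that satisfy Assumption~\ref{as:curv} and
whose support functions are $\Delta$-separated in the uniform norm on $\Sp$,
where $\Delta\le1/2$. Suppose that each has a $c\Delta$-approximation by a gate
region or a PLUME region with at most $K$ experts and any $\gamma$. Then
$\log|\mathcal F|\le AK\log(1/\Delta)$. Here $c$ and $A$ depend only on $d$ and
$M$.
\end{lemma}
\begin{proof}
Suppose that $h_1(u)\ge h_2(u)+\Delta$, and let $x\in C_1$ attain $h_1(u)$. The
ball of radius $t/M$ about $(1-t)x$ lies in $C_1$. Take $t=\Delta/(4M)$. For
$\epsilon=c\Delta$ with $c$ small, it follows that
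$(1-\epsilon)C_1\setminus(1+\epsilon)C_2$ contains a ball of radius
$\Delta/(8M^2)$. So the approximations have distinct intersections with the grid
\[
\{-M\mathbf 1+2Mz/n:z\in\{0,\ldots,n\}^d\},\qquad n=\lceil A/\Delta\rceil .
\]
On this grid, $e^{t_k}=X_{k0}\prod_iX_{ki}^{z_i}$ and
$e^{\gamma t_k}=Y_{k0}\prod_iY_{ki}^{z_i}$. Treat the $p=2K(d+1)$ numbers
$X_{ki},Y_{ki}$ as free variables, with $Y_{k0}=0$ for an absent expert. At each
grid point, $F-1$ and $G\prod_k(1+e^{t_k})$ are polynomials of degree at most
$AKn$ in these variables. By Result~\ref{res:warren}, each model has at most
$(An^{d+1})^p$ intersections with the grid. This bound is trivial if the grid
has fewer than $p$ points.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $s>2$, let $M$ be large in terms of $d$ and $s$, and let $K\ge2$. Consider
all gate regions and PLUME regions with at most $K$ experts, with arbitrary
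$\Theta$ and $\gamma$. Some $C\in\cC^s_M$ has no
$c(K\log K)^{-s/m}$-approximation among them. Some $C\in\cA_M$ has no
$\exp(-AK^{1/m})$-approximation among them. The constants do not depend on
$\gamma$.
\end{theorem}
\begin{proof}
Choose at least $cn^m$ points $\theta_i\in\Sp$ that are $3/n$-separated. Let
$\psi\ge0$ be smooth and supported in the unit ball, with $\psi(0)=1$. For small
$c$, the functions
\begin{equation}\label{eq:bumps}
h_\sigma(u)=1+cn^{-s}\sum_i\sigma_i\,\psi(n(u-\theta_i)),\qquad
\sigma_i\in\{0,1\},
\end{equation}
on $\Sp$ are support functions of bodies in $\cC^s_M$. They are
$cn^{-s}$-separated. If all of them had $c'n^{-s}$-approximations with $c'$
small, then Lemma~\ref{lem:count} would give $n^m\le AK\log n$. This fails for
$n=\lceil A'(K\log K)^{1/m}\rceil$ with $A'$ large.

For the analytic class, consider real polynomials $P$ of degree at most $n$ in
$m$ variables, with the uniform norm on the real unit ball. This space has
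dimension at least $cn^m$. Chebyshev's growth bound gives
$|P(z)|\le e^{An}\|P\|$ for complex $|z|\le10$. So, for a large constant $A_4$,
each $P$ with $\|P\|\le e^{-A_4n}$ defines a body in $\cA_M$ with
$h(u)=1+P(u_1,\ldots,u_m)$ on $\Sp$. By a volume comparison, at least
$\exp(cn^{m+1})$ of these functions are $e^{-(A_4+1)n}$-separated. The
conclusion of Lemma~\ref{lem:count} now reads $n^{m+1}\le AKn$. This fails for
$n=\lceil A'K^{1/m}\rceil$.
\end{proof}

\section{Learning Algorithm and Generalization Error Bounds}\label{sec:learn}

The slopes in Theorem~\ref{thm:gate} are known before any data are seen. Only
the coefficients have to be learned, and they enter linearly.

\begin{assumption}\label{as:data}
The points $x_1,\ldots,x_N$ are independent with a common bounded density that
is supported in the ball $|x|\le\mathbf R$. The label $y_i$ is $+1$ if
$x_i\in C$ and $-1$ otherwise.
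\end{assumption}

In this section, constants may also depend on $\mathbf R$ and on the bound for
the density.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1.} Learning the gate classifier

\smallskip
\textbf{Input:} the examples $(x_i,y_i)$, and $W_K,\epsilon_K$ from
Theorem~\ref{thm:gate}.

\smallskip
\textbf{Solve:} with $F_\mu(x)=\sum_{w\in W_K}\mu_we^{w\cdot x}$, minimize
$\sum_w\mu_w^2$ subject to
\[
\mu\ge0,\qquad \textstyle\sum_w\mu_w\le1/2,\qquad
y_i\big[F_\mu((1-y_i\epsilon_K)x_i)-1\big]\le0\quad(i=1,\ldots,N).
\]
\textbf{Output:} the convex region $\hat Q=\{F_\mu\le1\}$.
\end{minipage}}
\end{center}

The analysis uses the leave-one-out argument for random convex programs
\cite{CC}. The exponent below is the classical minimax exponent for smooth
boundaries \cite{MT}. What is new is that a convex program over gate classifiers
attains it.

\begin{theorem}\label{thm:learn}
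Suppose that Assumption~\ref{as:data} holds, that $C$ lies in the class used to
define $W_K$, and that $K\ge A$. Then the program is feasible, and for a fresh
example $x$,
\[
\E\,\Pr[x\in\hat Q\triangle C]\le\frac K{N+1}+A\epsilon_K .
\]
For $\cC^s_M$ and $K\asymp N^{m/(s+m)}$, this is $O(N^{-s/(s+m)})$. For $\cA_M$
and $K=\lceil A\log^mN\rceil$, it is $O(N^{-1}\log^mN)$. Conversely, let $M$ be
large in terms of $d$ and $s$, and let the inputs be uniform on the ball of
radius $2$. Then every learning rule has expected error at least
$cN^{-s/(s+m)}$ for some $C\in\cC^s_M$.
\end{theorem}
\begin{proof}
The coefficients of Theorem~\ref{thm:gate} satisfy the constraint of every
possible example. So the program is feasible, and its solution is unique. Let
$\mu^*$ be the solution for $N+1$ examples. The convex set
$\{\mu\ge0,\ \sum\mu_w\le1/2,\ |\mu|<|\mu^*|\}$ does not meet the intersection
of the $N+1$ example constraints. By Helly's theorem, at most $K$ of these
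constraints already exclude it. Deleting any other example leaves the solution
unchanged. By exchangeability, a fresh example violates its constraint with
probability at most $K/(N+1)$.

Suppose that $x$ satisfies its constraint and is misclassified. Then
$F_\mu(tx)=1$ for some $t$ with $|t-1|\le\epsilon_K$. Since $F_\mu$ is convex
and $F_\mu(0)\le1/2$, it equals one at most once on each ray from the origin. So
such points with $|x|\le\mathbf R$ occupy length at most $2\mathbf R\epsilon_K$
on each ray. Their probability is at most $A\epsilon_K$. This proves the upper
bound.

For the lower bound, draw $\sigma$ uniformly in \eqref{eq:bumps}, with
$n\asymp N^{1/(s+m)}$. Switching $\sigma_i$ moves only those boundary points
whose normals lie in the $i$th bump. It therefore changes the body by a set
$Z_i$ that does not depend on the other bits, and these sets are disjoint. The
first variation of volume is $\int_\Sp\dot h\det H_\nu\,d\nu$, so $Z_i$ has
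volume of order $n^{-m-s}\asymp1/N$. With probability at least $c$, no example
falls in $Z_i$. In that case $\sigma_i$ is still uniform given the sample, and
any rule errs on half of $Z_i$ on average. Summing over $i$ gives an expected
error of at least $cn^{-s}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that a gate tied to its experts changes the rate at which smooth,
positively curved convex bodies can be approximated. Polyhedra stop at the
exponent $2/(d-1)$. PLUME attains the optimal exponent $s/(d-1)$ for every $s>2$
and every fixed $\gamma$, with a convex decision region. Its gate alone also
attains the optimal order on analytic bodies, and can be learned by convex
programming.

Several questions remain. The bounds for $\cC^s_M$ differ by a logarithmic
factor. For analytic bodies, we have proved the optimal exponent for the gate
classifier, but only the bound $\exp(-K^c)$ for PLUME itself. We have not
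tracked the dependence on the dimension, or treated bodies with points of zero
curvature. Finally, Theorem~\ref{thm:plume} shows that good PLUME parameters
exist. It does not show that the EM algorithm of \cite{PLUME} finds them.

\end{document}
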